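# Unlimited Sampling and Sparse Super-Resolution from 4K+2 Modulo Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo analog-to-digital converter avoids saturation by folding its input before sampling. Known guarantees for recovering $K$ Dirac impulses from one stream of low-pass filtered modulo samples require a sample count that grows with the amplitude, the number of folds or the kernel bandwidth. We remove all three dependencies. For every periodic low-pass kernel with at least $2K$ harmonics and no spectral null, and for all but countably many sampling periods, $4K+2$ uniform modulo samples determine every $K$-sparse signal. This count is optimal for every even kernel and within one sample of optimal for every kernel. For $K\ge2$, almost every signal is determined by $2K+1$ samples, which is also optimal. We extend the guarantees to unknown thresholds and non-ideal folds, and prove stability under noise.

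**Index Terms:** Modulo sampling, Newton polygon, sample complexity, sub-Nyquist sampling, super-resolution.

## I. Introduction

The Unlimited Sensing Framework [2] places the non-linearity
$$
\mathscr M_\lambda(x)=x-2\lambda\left\lfloor \frac{x}{2\lambda}+\frac12\right\rfloor,\qquad \lambda>0,
$$
in front of the sampler. The recorded values then stay in $[-\lambda,\lambda)$, however large the input is. In return, each sample has an unknown integer attached to it, which must be inferred from the signal model. In super-resolution, that model consists of $K$ spikes filtered by a $\tau$-periodic kernel with harmonics $|p|\le P$. We ask how many samples $N$, taken with period $T$, determine the spikes.

**Motivation.** The first answer [3] required a number of samples that grows with the amplitude. Bhandari's theorem [1] gives the condition $T\le\tau/N$ and
$$
N\ge 2(K+M_\lambda+1),
$$
where $M_\lambda$ is the number of folds. It builds on the Fourier–Prony method [4], needs no knowledge of $\lambda$, and allows folds of arbitrary height. Its derivation uses $N\ge 2(P+M_\lambda+1)$, so the displayed count corresponds to the narrowest kernel, $P=K$.

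Mulleti and Eldar [5] removed $M_\lambda$ for ideal folding with known $\lambda$. If $T=\tau/N$ and $N>2P+1$ is prime, the filtered signal is determined up to an additive constant. Zhang et al. [6] characterized all $N$ with this property. Both results unfold a general trigonometric polynomial, so they need more than $2P+1$ samples. Guo and Bhandari obtained recovery independent of the sampling rate using two channels [7], and treated spline kernels at an amplitude-dependent rate [8].

For sparse vectors on a grid, $2K+1$ modulo measurements with a generic matrix suffice [9]. Generic-measurement arguments such as [9], [10] choose each measurement independently. They do not apply to a given kernel and a uniform sampler, where $T$ is the only free parameter.

**Contributions.** We prove that the following numbers of samples suffice for all but countably many $T$. None depends on the bandwidth, the amplitudes or the separation of the spikes.

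| Folding model | Every signal, $P\ge2K$ (Theorem 1) | Almost every signal, $P>K\ge2$ (Theorem 3) |
|---|---|---|
| Ideal, $\lambda$ known | $4K+2$ | $2K+1$ (also for $P=K$) |
| Ideal, $\lambda$ unknown | $4K+4$ | $2K+2$ |
| $M_\lambda$ folds of arbitrary height | $4K+2M_\lambda+2$ | $2K+2M_\lambda+2$ |

- The first row cannot be improved in general (Theorem 2).
- The condition $P\ge2K$ is necessary for recovering all signed signals. For non-negative signals, $P\ge K$ is enough (Corollary 1).
- Recovery from $4K+2$ samples is Lipschitz stable. For almost every $T$, the tolerable noise decays at most polynomially with the dynamic range (Theorem 4).

The main step shows that, with few exceptions, the samples of a filtered sparse signal form two rationally independent families. Counting edges of a Newton polygon is a classical way to study roots of sparse polynomials [11], and evaluation at powers of one element appears in low-rank identity testing [12]. Here the polynomial is dense, and we control its Newton polygon through vanishing Toeplitz minors.

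Our results concern uniqueness and stability. We do not claim a fast algorithm at these sample counts.

## II. Problem Setup

Let $\omega_0=2\pi/\tau$ and $P\ge K\ge1$. The known kernel is a real-valued function
$$
\varphi(t)=\sum_{|p|\le P}\widehat\varphi_p e^{\jmath p\omega_0t},\qquad \widehat\varphi_p\ne0\quad(|p|\le P).
$$
The same non-vanishing condition is used in [1]. A $K$-sparse signal and its Fourier coefficients are
$$
s=\sum_{k=0}^{K-1}c_k\,\delta(\cdot-t_k),\qquad \widehat s_p=\sum_{k=0}^{K-1}c_ke^{-\jmath p\omega_0t_k},
$$
where $c_k\in\mathbb R$ (zero is allowed) and $t_k\in\mathbb R/\tau\mathbb Z$. With $g=s*\varphi$, we observe
$$
y[n]=g(nT)-r[n],\qquad n=0,\dots,N-1 .
$$
A *jump* of a sequence $r$ is an index $n$ with $r[n+1]\ne r[n]$. We consider three models.

- **(A)** $y[n]=\mathscr M_\lambda(g(nT))$ and $\lambda$ is known. Thus $r[n]\in2\lambda\mathbb Z$, and the number of folds is unrestricted.
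- **(B)** The data are as in (A), but a competing signal may use any threshold $\tilde\lambda>0$.
- **(C)** The residue $r$ is any real sequence with at most $M_\lambda$ jumps.

A signal is *identifiable* if no data it can produce under the model can also be produced by a different $K$-sparse signal.

Put $q=e^{\jmath\omega_0T}$ and $F_\varphi=\mathbb Q(\widehat\varphi_{-P},\dots,\widehat\varphi_P)$. We call $T$ *admissible* if $q$ is transcendental over $F_\varphi$. This field is countable, so **all but countably many $T$ are admissible**.

If the $\widehat\varphi_p$ are algebraic, as for the Dirichlet and Fejér kernels, an explicit admissible period is
$$
T=\frac{3}{\pi}\cdot\frac{\tau}{N}<\frac\tau N .
$$
Indeed, $q=e^{6\jmath/N}$ is transcendental by the Hermite–Lindemann theorem.

## III. Recovery via Independence of Samples

**Encoding Sparsity.** For $\mathbf u=(u_p)_{|p|\le P}\in\mathbb C^{2P+1}$, write
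$$
h_{\mathbf u}(t)=\sum_{|p|\le P}\widehat\varphi_pu_pe^{\jmath p\omega_0t},
\qquad\text{so that}\qquad
h_{\mathbf u}(nT)=\sum_{|p|\le P}\widehat\varphi_pu_pq^{pn}. \tag{1}
$$
For $1\le R\le P$, define the closed cone
$$
\Sigma_R=\left\{\mathbf u:\ \det[u_{p+i-l}]_{i,l=0}^{R}=0\ \text{ for all } |p|\le P-R\right\}. \tag{2}
$$
The Fourier coefficients of an $R$-sparse signal lie in $\Sigma_R$, because each spike contributes a matrix of rank at most one. By the Vandermonde determinant, a nonzero signal with at most $2P+1$ spikes has a nonzero coefficient vector.

**Towards Independent Samples.** Let $F$ be a field with $F_\varphi\subset F\subset\mathbb C$ over which $q$ is transcendental. Let $\mathbf u\neq0$ satisfy
$$
\mathbf u\in\Sigma_R,\qquad\text{or}\qquad R=P\ \text{ and }\ u_0=0. \tag{3}
$$
We analyze the samples (1) in four steps.

**Step 1: Choosing a Valuation.** There is a map $v:\mathbb C\to\mathbb R\cup\{\infty\}$, infinite only at $0$, such that
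$$
v(ab)=v(a)+v(b),\qquad v(a+b)\ge\min\{v(a),v(b)\},\qquad v(q)=1,\qquad v|_{F\setminus\{0\}}=0 .
$$
To construct it, complete $q$ to a transcendence basis of $\mathbb C$ over $F$. Let $F'$ be generated over $F$ by the other basis elements. The order of vanishing at $q=0$ is a valuation on the rational function field $F'(q)$. A real-valued valuation extends to every algebraic extension [13, Ch. XII], hence to $\mathbb C$.

We use the following standard consequence of the axioms.

> $(\ast)$ If exactly one term of a finite sum has the least valuation, and that valuation is finite, then the sum has the same valuation. In particular, the sum is nonzero.

**Step 2: Locating the Dominant Harmonic.** Define
$$
w(x)=\min_{p:\,u_p\ne0}\{v(u_p)+px\},\qquad x\in\mathbb R .
$$
This concave, piecewise linear function is the dual of the Newton polygon of $\mathbf u$. The lines in the minimum have distinct slopes. Hence, if $x$ is not a corner of $w$, exactly one $p$ attains the minimum, and this $p$ is the slope of $w$ at $x$.

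The $p$-th term of $h_{\mathbf u}(nT)$ has valuation $v(u_p)+pn$. By $(\ast)$,
$$
v\big(h_{\mathbf u}(nT)\big)=w(n)\qquad\text{for every integer $n$ that is not a corner.} \tag{4}
$$

**Step 3: Excluding the Central Harmonics.** We claim that every slope $p$ of $w$ satisfies $|p|>P-R$. In the second case of (3) this is immediate. So let $\mathbf u\in\Sigma_R$, and suppose that some $p$ with $|p|\le P-R$ is the unique minimizer at $x$. Then
$$
v(u_{p+m})>v(u_p)-mx\qquad(0<|m|\le R).
$$
Expand the determinant in (2) over permutations $\sigma$ of $\{0,\dots,R\}$. The identity contributes $u_p^{R+1}$. Any other permutation contributes a term of valuation
$$
\sum_{i=0}^R v\big(u_{p+i-\sigma(i)}\big)>(R+1)v(u_p)-x\sum_{i=0}^R\big(i-\sigma(i)\big)=(R+1)v(u_p).
$$
By $(\ast)$ the determinant is nonzero, a contradiction.

Thus $w$ has at most $2R$ slopes, none of them zero. It therefore has at most $2R-1$ corners, whatever the value of $P$.

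**Step 4: Partitioning the Samples.** Let $\mathcal E$ be the set of integer corners. Split the other integers into $\mathcal I_1$, where the slope is positive, and $\mathcal I_2$, where it is negative. By concavity, $\mathcal I_1$ lies to the left of $\mathcal I_2$, and $w$ is strictly monotone on each set.

By (4), the samples indexed by either set have distinct finite valuations. Nonzero coefficients from $F$ do not change valuations. Hence $(\ast)$ shows that **each of the two families of samples is linearly independent over $F$**. This has two consequences.

**Lemma 1.** *Let $F$, $q$ and $\mathbf u\ne0$ be as above, with (3) in force.*

1. *If the samples $h_{\mathbf u}(nT)$ at $N$ distinct integers lie in an $F$-subspace of $\mathbb C$ of dimension at most $d$, then $N\le2R+2d-1$.*
2. *If $(h_{\mathbf u}(nT))_{n=0}^{N-1}$ has at most $J$ jumps, then $N\le2R+J+1$.*

*Proof.* For the first part, at most $2R-1$ of the indices lie in $\mathcal E$, and at most $d$ lie in each of $\mathcal I_1$ and $\mathcal I_2$.

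For the second, list the indices outside $\mathcal E$ in increasing order. There are at least $N-2R+1$ of them. Neighbours in this list have different sample values, except possibly for the one pair that passes from $\mathcal I_1$ to $\mathcal I_2$. Hence $J\ge N-2R-1$. ∎

**Recovery Condition.** Let $P\ge2K$ and let $T$ be admissible. Suppose that two $K$-sparse signals $s\ne\tilde s$ give the same data, with residues $r$ and $\tilde r$. The coefficient vector $\mathbf u$ of $s-\tilde s$ is a nonzero element of $\Sigma_{2K}$, and
$$
h_{\mathbf u}(nT)=r[n]-\tilde r[n],\qquad 0\le n<N. \tag{5}
$$
Apply Lemma 1 with $R=2K$ and $F=F_\varphi$.

- In (A), the values (5) lie in $2\lambda\mathbb Z$. Taking $d=1$ gives $N\le4K+1$.
- In (B), they lie in $2\lambda\mathbb Z+2\tilde\lambda\mathbb Z$. Taking $d=2$ gives $N\le4K+3$.
- In (C), they have at most $2M_\lambda$ jumps, so $N\le4K+2M_\lambda+1$.

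This proves the main result.

**Theorem 1.** *Let $\varphi$ be any kernel as in Section II with $P\ge2K$, and let $T$ be admissible. Then every $K$-sparse signal is identifiable, provided that*
$$
N\ge4K+2\ \text{ in (A)},\qquad N\ge4K+4\ \text{ in (B)},\qquad N\ge4K+2M_\lambda+2\ \text{ in (C)}.
$$

**Non-Negative Amplitudes.** Now allow any $P\ge K$ in (5). The function $h_{\mathbf u}(t+T)-h_{\mathbf u}(t)$ equals $h_{\mathbf z}(t)$, where $z_p=(q^p-1)u_p$ and so $z_0=0$.

If $\mathbf z\ne0$, the first part of Lemma 1 applies to it with $R=P$. It gives $N-1\le2P+1$ in (A) and $N-1\le2P+3$ in (B). In (C), at least $N-1-2M_\lambda$ samples of $h_{\mathbf z}$ vanish, so $d=0$ gives $N-1-2M_\lambda\le2P-1$.

For larger $N$ we must have $\mathbf z=0$, that is, $u_p=0$ for all $p\ne0$. The Toeplitz matrix $[\widehat s_{i-l}]_{i,l=0}^K$ and its counterpart for $\tilde s$ then differ by $u_0\mathbf I$. If both signals are non-negative, both matrices are positive semidefinite and singular. Comparing their least eigenvalues gives $u_0=0$, so $s=\tilde s$.

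**Corollary 1.** *Let $P\ge K$ and let $T$ be admissible. Suppose that $N\ge2P+3$ in (A), $N\ge2P+5$ in (B), or $N\ge2P+2M_\lambda+1$ in (C). Then distinct non-negative $K$-sparse signals give distinct data. In particular, among non-negative signals, the bounds of Theorem 1 hold for every $P\ge K$.*

## IV. Optimality of the Sampling Criterion

In this section the model is (A) and $T>0$ is arbitrary.

**Tangent Spaces.** For a curve $\Psi:\mathbb R\to\mathbb R^m$ and $\mathbf c,\mathbf t\in\mathbb R^R$, put
$$
G(\mathbf c,\mathbf t)=\sum_{k=0}^{R-1}c_k\Psi(t_k),\qquad
H(\mathbf t)=\operatorname{span}\{\Psi(t_k),\Psi'(t_k):0\le k<R\}.
$$
The range of the differential of $G$ is contained in $H(\mathbf t)$, with equality if all $c_k\ne0$. The next lemma is a form of the classical fact that secant varieties of curves have the expected dimension.

**Lemma 2.** *Let $\Psi$ be real analytic with values spanning $\mathbb R^m$. Then $\dim H(\mathbf t)=\min\{2R,m\}$ for almost every $\mathbf t$. Moreover:*

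1. *If $m>2R$, then for almost every $\mathbf t$, no $\Psi''(t_k)$ lies in $H(\mathbf t)$.*
2. *If $1\le m\le2R$, the image of $G$ contains infinitely many points of every coset of $2\lambda\mathbb Z^m$.*

*Proof.* Modulo a subspace of codimension $d$, the curve has $d$ linearly independent analytic coordinates, so their Wronskian is not identically zero. Thus $\Psi(t),\dots,\Psi^{(d-1)}(t)$ form a basis of the quotient for some $t$.

Choose the $t_k$ one at a time in this way, working modulo the span already obtained. This gives one $\mathbf t$ with the stated dimension. If $m>2R$, it also gives $\Psi''(t_k)\notin H(\mathbf t)$ for the index chosen last, which can be any index. Each property follows from the non-vanishing of an analytic minor, so it holds almost everywhere.

If $m\le2R$, the differential of $G$ is onto at some point, so the image has an interior point. The image is invariant under scaling, so it contains arbitrarily large balls. ∎

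The sample vector of a sparse signal is $G(\mathbf c,\mathbf t)$ for the curve
$$
\Phi(t)=\big(\varphi(nT-t)\big)_{n=0}^{N-1}.
$$
The translates of $\varphi$ span all real trigonometric polynomials of degree at most $P$. By interpolation, $\Phi$ spans $\mathbb R^N$ if $N\le2P+1$ and the instants $nT$ are distinct modulo $\tau$. Repeated instants carry no information and can be discarded.

**At Most $2K$ Samples.** Apply Lemma 2 to $\Phi$ with $R=K$. Any data vector $\mathbf y$ is then produced by infinitely many $K$-sparse signals.

**Fewer than $2K$ Harmonics.** If $P<2K$, summing over equispaced shifts cancels every nonzero harmonic:
$$
\frac{\lambda}{K\widehat\varphi_0}\sum_{k=0}^{2K-1}\varphi\Big(t-\frac{k\tau}{2K}\Big)=2\lambda\qquad\text{for all }t. \tag{6}
$$
Let $s$ consist of the spikes with even $k$, and let $\tilde s$ consist of the negatives of those with odd $k$. These signals have identical modulo outputs at all times.

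**At Most $4K$ Samples.** By (6) we may assume $P\ge2K$. Lemma 2 with $R=2K$ gives a $2K$-sparse signal whose sample vector is a nonzero element of $2\lambda\mathbb Z^N$. Write it as $s-\tilde s$ with both terms $K$-sparse. Then $s\ne\tilde s$, and their data agree.

**Even Kernels and $4K+1$ Samples.** Again assume $P\ge2K$. By translating the signals, we may take the sampling instants to be $nT$ with $|n|\le2K$. Choose distinct $x_1,\dots,x_{2K}\in(0,\tau/2)$ such that each instant is congruent modulo $\tau$ to $0$, $\tau/2$ or some $\pm x_i$. Consider the curve with coordinates
$$
\Psi_i(t)=\varphi(x_i-t)-\varphi(x_i+t)=4\sum_{p=1}^P\widehat\varphi_p\sin(p\omega_0x_i)\sin(p\omega_0t).
$$
Since $\sin(p\theta)/\sin\theta$ is a polynomial of degree $p-1$ in $\cos\theta$, the matrix $[\sin(p\omega_0x_i)]$ has rank $2K$. Hence $\Psi$ spans $\mathbb R^{2K}$.

Lemma 2 with $R=K$ gives $(\mathbf c,\mathbf t)$ such that $G(\mathbf c,\mathbf t)\in2\lambda\mathbb Z^{2K}\setminus\{0\}$. Take $s=\sum c_k\delta(\cdot-t_k)$ and its mirror image $\tilde s=\sum c_k\delta(\cdot+t_k)$. Then $g-\tilde g$ is nonzero, odd and $\tau$-periodic. It vanishes at $0$ and $\tau/2$, and its values at $\pm x_i$ lie in $2\lambda\mathbb Z$. So the data agree.

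These four constructions prove the following.

**Theorem 2.** *In model (A), for every $T>0$, no $K$-sparse signal is identifiable if $N\le2K$. Some $K$-sparse signal is not identifiable in each of these cases:*

1. *$P<2K$ and $N$ is arbitrary.*
2. *$N\le4K$.*
3. *$\varphi$ is even and $N\le4K+1$.*

Thus $4K+2$ is the exact threshold for every even kernel with $P\ge2K$, including the ideal low-pass filter.

Identity (6) also shows that the theorem of [1] must exclude some signed signals when $P<2K$. For these signals, the eigenvalue problem that restores the zero frequency has more than one valid solution. For the same reason, the additive constant left open in [5], [6] can be resolved for all signed signals only if $P\ge2K$.

## V. Recovery of Almost Every Signal

About half as many samples suffice if a null set of parameters $(\mathbf c,\mathbf t)$ is excluded. We identify $\mathbb R/\tau\mathbb Z$ with the unit circle, so trigonometric polynomials become polynomials. Here and in Section VI we use the following facts [14].

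- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A countable semialgebraic set is finite, and the finite members of a semialgebraic family have bounded size.
- **(S2)** If the projection of a semialgebraic set has positive measure, the projection map has a smooth section over some nonempty open set.
- **(S3)** Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|^\ell\le C|f_1|$ for some $C>0$ and integer $\ell\ge1$ (Łojasiewicz's inequality).

**Generic Uniqueness.** The next proof adapts the tangency argument of Terracini, as developed by Chiantini and Ciliberto [15], to include an offset $\mathbf b$.

**Lemma 3.** *Let $\Psi:\mathbb R/\tau\mathbb Z\to\mathbb R^{2K+1}$ have trigonometric polynomial coordinates and span $\mathbb R^{2K+1}$. Suppose that its values at any two distinct points are linearly independent. Fix $\mathbf b\in\mathbb R^{2K+1}$ and take $R=K$. For almost every $(\mathbf c,\mathbf t)$, every solution $(\tilde{\mathbf c},\tilde{\mathbf t})$ of*
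$$
G(\mathbf c,\mathbf t)-G(\tilde{\mathbf c},\tilde{\mathbf t})=\mathbf b \tag{7}
$$
*represents the same signal as $(\mathbf c,\mathbf t)$.*

*Proof.* Two $K$-sparse signals differ exactly when some Fourier coefficient with $|p|\le K$ differs. So the pairs of different signals solving (7) form a semialgebraic set. If the claim fails, (S2) gives a smooth map $(\mathbf c,\mathbf t)\mapsto(\tilde{\mathbf c},\tilde{\mathbf t})$ on an open set, whose graph consists of such pairs.

By Lemma 2, we can shrink this open set so that all $c_k\ne0$, the space $H(\mathbf t)$ is a hyperplane with a smooth unit normal $\nu(\mathbf t)$, and $\nu\cdot\Psi''(t_k)\ne0$ for all $k$. If $\mathbf b\ne0$, Lemma 2 applied to $\Psi$ modulo $\mathbb R\mathbf b$ lets us also require $\mathbf b\notin H(\mathbf t)$.

Differentiating (7) gives $H(\mathbf t)\subset H(\tilde{\mathbf t})$, and the two spaces are equal by dimension. Both terms on the left of (7) then lie in $H(\mathbf t)$. This forces $\mathbf b=0$.

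Fix $\mathbf c$, write $\partial_k=\partial/\partial t_k$, and let $x(\mathbf t)$ be any one of the locations $t_i$ or $\tilde t_i$. We have $\nu\cdot\Psi(x)=\nu\cdot\Psi'(x)=0$ identically. Differentiation yields
$$
\partial_k\nu\cdot\Psi(x)=0,\qquad
\partial_k\nu\cdot\Psi'(t_i)=-\delta_{ik}\,\nu\cdot\Psi''(t_i).
$$
The second identity shows that $\nu,\partial_0\nu,\dots,\partial_{K-1}\nu$ are linearly independent. Their orthogonal complement has dimension $K$. By the first identity, it equals $L=\operatorname{span}\{\Psi(t_k)\}$ and contains $\Psi(x)$.

Write $\Psi(x)=\sum_k\alpha_k(\mathbf t)\Psi(t_k)$, where the $\alpha_k$ are smooth. Differentiating once more,
$$
(\partial_kx)\,\Psi'(x)\equiv\alpha_k\Psi'(t_k)\pmod L .
$$
The vectors $\Psi'(t_k)$ are independent modulo $L$, so at most one $\alpha_k$ is nonzero. Thus $\Psi(x)$ is a multiple of some $\Psi(t_k)$, which implies $x=t_k$.

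The second signal is therefore supported in $\{t_k\}$. Since $\mathbf b=0$ and the $\Psi(t_k)$ are independent, the two signals coincide. This is a contradiction. ∎

**Recovery Condition.** Let $K\ge2$ and let $T$ be admissible. In (B) and (C), assume $P\ge K+1$. In each model, equality of data implies (7) for $\Psi=\mathbf A\Phi$, where $(\mathbf A,\mathbf b)$ belongs to a countable family.

- **(A), with $N=2K+1$.** Take $\mathbf A=\mathbf I$ and $\mathbf b\in2\lambda\mathbb Z^N$.
- **(B), with $N=2K+2$.** The competing residue lies on a line spanned by an integer vector. For each such line, fix a surjection $\mathbf A:\mathbb R^N\to\mathbb R^{2K+1}$ with that line as its kernel. Take $\mathbf b\in2\lambda\mathbf A\mathbb Z^N$.
- **(C), with $N=2K+2M_\lambda+2$.** At least $2K+1$ first differences are free of jumps of both residues. Let $\mathbf A$ compute $2K+1$ such differences, and take $\mathbf b=0$.

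We first check that $\Psi$ spans $\mathbb R^{2K+1}$. In (A) and (B) this follows from $N\le2P+1$. In (C), let the differences be taken at indices $n_i$. A linear relation among the coordinates of $\Psi$ gives $\sum_i\alpha_iq^{pn_i}=0$ for $0<|p|\le P$. There are $2P>2K+1$ such equations. By the rearrangement inequality, each square minor of $[q^{pn_i}]$ is an integer Laurent polynomial in $q$ with a unique term of highest degree. It is therefore nonzero, and all $\alpha_i=0$.

Next, suppose that $\Psi$ takes dependent values at two distinct points. Then a nonzero $2$-sparse signal has its sample vector in $\ker\mathbf A$. Lemma 1 with $R=2$ gives $N\le3$ in (A), $N\le5$ in (B), and $N\le2M_\lambda+5$ in (C). Each is false for $K\ge2$.

Lemma 3 thus applies to every pair $(\mathbf A,\mathbf b)$. A countable union of null sets is null, and extra samples can be ignored. We obtain the following.

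**Theorem 3.** *Let $K\ge2$, let $T$ be admissible, and fix $\lambda>0$. Almost every $K$-sparse signal is identifiable, against all $K$-sparse competitors, in each of these cases:*

1. *Model (A), with $P\ge K$ and $N\ge2K+1$.*
2. *Model (B), with $P\ge K+1$ and $N\ge2(K+1)$.*
3. *Model (C), with $P\ge K+1$ and $N\ge2(K+M_\lambda+1)$.*

The first count is optimal by Theorem 2. The second is the count of [1] with $M_\lambda$ deleted, still without knowledge of $\lambda$.

## VI. Stability

Admissibility is an arithmetic condition, so we check that its consequences survive perturbations. Romero and Shafkulovska [16] showed that an energy bound stabilizes unfolding of bandlimited functions above the Nyquist rate. Here an amplitude bound plays that role.

Consider model (A) with $P\ge2K$ and $N\ge4K+2$. We measure errors in the data by
$$
\operatorname{dist}(\mathbf y,\tilde{\mathbf y})=\min_{\mathbf m\in\mathbb Z^N}\|\mathbf y-\tilde{\mathbf y}-2\lambda\mathbf m\|_\infty\le\lambda .
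$$

**Distance to a Line.** Let $\mathcal C$ be the closed cone of real-valued functions $h_{\mathbf u}$ with $\mathbf u\in\Sigma_{2K}$, and put $S_Th=(h(nT))_{n=0}^{N-1}$. For $\mathbf e\in\mathbb R^N$ with $\|\mathbf e\|_\infty=1$, define
$$
D(q,\mathbf e)=\min\big\{\|S_Th-\alpha\mathbf e\|_\infty:\ h\in\mathcal C,\ \|h\|_\infty=1,\ |\alpha|\le2\big\}.
$$
This function is continuous and semialgebraic. The choice $\alpha=0$ gives $D\le1$, while $|\alpha|>2$ would make the norm exceed $1$. By scaling,
$$
\|S_Th-\alpha\mathbf e\|_\infty\ge D(q,\mathbf e)\,\|h\|_\infty\qquad(h\in\mathcal C,\ \alpha\in\mathbb R). \tag{8}
$$

Apply Lemma 1 with $d=1$ and $F=F_\varphi(e_0,\dots,e_{N-1})$. It shows that $D(q,\mathbf e)>0$ whenever $q$ is transcendental over this countable field. By (S1), $D(\cdot,\mathbf e)$ has at most $B$ zeros on the unit circle, for some $B\ge1$ independent of $\mathbf e$.

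**Excluding Wrong Folds.** Let $\rho\ge1$ and $\|g\|_\infty,\|\tilde g\|_\infty\le\rho\lambda$. Write $D_{\mathbf m}(q)=D(q,\mathbf m/\|\mathbf m\|_\infty)$ and set
$$
\eta_T(\rho)=\min\big\{D_{\mathbf m}(q):\ \mathbf m\in\mathbb Z^N,\ 0<\|\mathbf m\|_\infty\le2\rho\big\}.
$$
This number is positive for every admissible $T$. For fixed $\rho$, it vanishes at only finitely many $T\in(0,\tau)$.

Put $h=g-\tilde g\in\mathcal C$, and choose $\mathbf m$ with $\|S_Th-2\lambda\mathbf m\|_\infty=\operatorname{dist}(\mathbf y,\tilde{\mathbf y})$. Then $\|\mathbf m\|_\infty\le2\rho$. If $\mathbf m\ne0$, we have $\|h\|_\infty\ge\lambda$, so (8) gives $\operatorname{dist}(\mathbf y,\tilde{\mathbf y})\ge\lambda\eta_T(\rho)$. A smaller distance therefore forces $\mathbf m=0$. Using (8) with $\alpha=0$,
$$
\operatorname{dist}(\mathbf y,\tilde{\mathbf y})<\lambda\,\eta_T(\rho)
\quad\Longrightarrow\quad
\|g-\tilde g\|_\infty\le\frac{\operatorname{dist}(\mathbf y,\tilde{\mathbf y})}{\eta_T(1)}. \tag{9}
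$$

**Dependence on the Dynamic Range.** If $D(q_i,\mathbf e)=0$ for $i=0,\dots,B$, two of the $q_i$ coincide. By (S3), there are $C$ and $\ell$ such that
$$
\min_{i\ne l}|q_i-q_l|^{\ell}\le C\max_iD(q_i,\mathbf e)
$$
for all $q_0,\dots,q_B$ on the unit circle and all $\mathbf e$. Hence $\{q:D(q,\mathbf e)<\varepsilon\}$ is covered by $B$ discs of radius $(C\varepsilon)^{1/\ell}$. Its arc length is $O(\varepsilon^{1/\ell})$, uniformly in $\mathbf e$.

Let $\kappa=\ell(N+1)$. The sets $\{q:D_{\mathbf m}(q)<\|\mathbf m\|_\infty^{-\kappa}\}$ have lengths $O(\|\mathbf m\|_\infty^{-N-1})$, which are summable over $\mathbb Z^N\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $q$ lies in only finitely many of them. For admissible $T$, the corresponding finitely many values $D_{\mathbf m}(q)$ are positive. This proves the last theorem.

**Theorem 4.** *In model (A), let $P\ge2K$ and $N\ge4K+2$. Implication (9) holds for any two $K$-sparse signals with $\|g\|_\infty,\|\tilde g\|_\infty\le\rho\lambda$, where $\rho\ge1$. Moreover:*

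1. *If $T$ is admissible, then $\eta_T(\rho)>0$ for every $\rho$.*
2. *For each fixed $\rho$, $\eta_T(\rho)$ is continuous in $T$ and positive for all but finitely many $T\in(0,\tau)$.*
3. *There is $\kappa=\kappa(\varphi,K,N)$ such that, for almost every $T$, some $a_T>0$ satisfies $\eta_T(\rho)\ge a_T\rho^{-\kappa}$ for all $\rho\ge1$.*

The Lipschitz constant in (9) does not depend on $\rho$ or $\lambda$. Dividing the bound by $|\widehat\varphi_p|$ controls the error in each Fourier coefficient $\widehat s_p$.

**Practical Aspects.**

(a) *Decoding.* In model (A), enumerate $\mathbf m\in\mathbb Z^N$ by increasing norm and test whether $\mathbf y+2\lambda\mathbf m$ is the sample vector of a $K$-sparse signal. Each test is a polynomial system in $3K$ real unknowns. Under Theorem 1, the first success returns the true signal. This is far more expensive than the Prony-based algorithm of [1].

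(b) *Missing and Corrupted Samples.* The first part of Lemma 1 applies to arbitrary indices. Hence any $4K+2$ samples of the stream suffice in model (A). It follows that $4K+2+2E$ samples determine the signal when up to $E$ of them are arbitrarily corrupted.

(c) *Exceptional Periods.* Some periods must be excluded. Take $N$ odd, $T=\tau/N$, and the Dirichlet kernel with $2P+1=3N$. A spike at $\tau/(3N)$ then has all of its samples equal to zero, even before folding.

## VII. Conclusions

For any bandwidth $P\ge2K$, any number of ideal folds and all but countably many sampling periods, $4K+2$ uniform modulo samples determine every $K$-sparse signal. The count is exact for even kernels. For $K\ge2$, the exact count for almost every signal is $2K+1$. Two questions remain open: whether an efficient decoder exists at these counts, and how the stability constants, which are not explicit here, depend on the bandwidth.
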